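# Characterizing Belief Functions and Sets of Probability Measures by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many representations of uncertainty lie between a single probability measure and an arbitrary set of measures. We ask which of them allow two assessments that agree on their common part to be glued into one, as they must if the logic of expectation is to have Craig interpolation. We consider all classes of closed convex sets of measures on finite spaces that contain every single measure and are closed under images and limits. Suppose that, for even one member of such a class, the average of lower and upper probability is not additive. We show that interpolation then holds exactly when the class is that of belief functions or that of all closed convex sets. The remaining classes with gluing fall into two explicit families, one determined exactly and the other up to its lower probabilities. Closure under mixing or under conditioning yields a complete list. With both, only probability and the class of all closed convex sets remain.

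## 1 Introduction

Probabilistic models can be built in pieces. If one measure describes the variables $X$ and $Z$, another describes $Y$ and $Z$, and the two agree about $Z$, then both are marginals of a single measure. This *gluing* property allows a tree-shaped model to be checked for consistency one overlap at a time [Vorob'ev 1962]. Its logical counterpart is Craig interpolation: when two assertions conflict, the conflict can be stated in their shared vocabulary.

Those who find a single measure too precise have many alternatives. Halpern and Pucella [2007] (HP below) give a logic of expectation and axiomatize it for probability, sets of probability measures, belief functions, and possibility measures. They leave aside the question of which representation to prefer. There are many further candidates, such as $k$-monotone capacities and sets spanned by a bounded number of priors. Classical arguments like that of Cox [1946] single out probability, and so offer no help in choosing among its generalizations.

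In this paper, we show that gluing leaves very little choice. We take a representation to be any class of closed convex sets of measures on finite spaces that is closed under images and limits. Among the representations that contain all single measures, gluing allows only four kinds:

- all closed convex sets;
- belief functions;
- a one-parameter family based on two priors;
- a family based on confusion between pairs of worlds, which we determine up to its lower probabilities.

The last two kinds attach symmetric error bars to a probability measure. Thus, a single instance of asymmetric imprecision, however slight, forces the representation to be either exactly that of Dempster [1967] and Shafer [1976] or exactly that of Walley [1991]. Nothing is assumed about the form of the axioms. Nor do we assume that complete ignorance can be represented; that is one of the conclusions.

Gluing has mostly been studied one representation at a time. Studený [1995] treats several calculi, including belief functions, and Miranda and Zaffalon [2020] treat general imprecise probabilities. The closest work in the converse direction is that of Gumm and Schröder [2001] and Atserias and Kolaitis [2023], who characterize the monoids of weights for which gluing holds. There, a model is specified by one weight per world. As HP emphasize, a lower expectation need not be determined even by its values on all events. In spirit, our result follows Maksimova's [1977] classification of the intermediate logics with interpolation. We know of no earlier classification of this kind for lower expectations.

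Section 2 defines representations and describes those that appear in the classification. Section 3 relates interpolation to gluing. Section 4 gives the classification, and Section 5 adds mixing and conditioning. The longer proofs are in the appendix.

## 2 Representations of Uncertainty

All spaces are finite and nonempty. Let $\Delta(W)$ be the set of probability measures on $W$. A *credal set* is a nonempty closed convex set $K\subseteq\Delta(W)$. It is determined by its lower expectation
$$\underline E_K(X)=\min_{\mu\in K}E_\mu(X),$$
where $X$ ranges over *gambles*, that is, real functions on $W$. The credal sets on $W$ form a compact space under the Hausdorff metric, in which convergence means pointwise convergence of lower expectations.

The *interval* of an event $A$ is $I(A)=\{\mu(A):\mu\in K\}$. Its endpoints are $\underline P(A)$ and $\overline P(A)$, and its length is the *width* $\operatorname{wd}(A)$. An event of width $0$ is *precise*, and we write $P(A)$ for its probability. For a map $h:W\to V$, let $hK$ be the set of images of the measures in $K$.

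**Definition 2.1.** A *representation* $\mathcal R$ assigns to each $W$ a nonempty collection $\mathcal R(W)$ of credal sets, called its *members*, such that:

- **R1.** If $K\in\mathcal R(W)$ and $h:W\to V$, then $hK\in\mathcal R(V)$.
- **R2.** $\mathcal R(W)$ is closed.

It *extends probability* if every singleton $\{\mu\}$ is a member.

R1 permits marginalizing, renaming worlds, and adding impossible worlds.

### 2.1 Sets of Probability Measures and Belief Functions

Let $\mathcal R^{lp}$ consist of all credal sets. A *mass function* $m$ is a probability distribution on the nonempty subsets of $W$. Let $\mathcal R^{bel}$ consist of the sets $K_m=\sum_U m(U)\Delta(U)$. Their lower expectations are
$$\sum_U m(U)\min_U X, \tag{1}$$
which is HP's expectation for belief functions. The lower and upper probabilities of $A$ are $\mathrm{Bel}(A)=\sum_{U\subseteq A}m(U)$ and $\mathrm{Plaus}(A)=\sum_{U\cap A\ne\emptyset}m(U)$. Recall that $\mathrm{Bel}$ determines $m$ [Shafer 1976].

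### 2.2 Two Priors

For $0\le\lambda\le1$, let $\mathcal S_\lambda$ consist of the segments
$$\{\rho+t\sigma:-1\le t\le1\},\qquad \rho\in\Delta(W),\quad \sum_w\sigma(w)=0,\quad |\sigma(w)|\le\lambda\rho(w).$$
Thus, $\mathcal S_0$ is probability, and $\mathcal S_1$ consists of all sets spanned by at most two measures.

### 2.3 Pairs of Worlds

A *gauge* is a strictly increasing function $\tau:[0,1]\to[0,1]$ such that $\tau(u)\le u$ and $\tau(u)/u$ is nonincreasing on $(0,1]$. Let $m$ be a mass function supported on sets of size at most two. Define $K_m^\tau$ to be the closed convex hull of the measures
$$\sum_U\left(m(U)\frac{\delta_{x_U}+\delta_{y_U}}2+\frac{\tau(u)}u\,\theta(U)\frac{\delta_{x_U}-\delta_{y_U}}2\right).$$
Here $\delta_x$ is the point mass at $x$, and each $U$ is listed in either order as $\{x_U,y_U\}$, with $x_U=y_U$ for singletons. The parameters satisfy $0<u\le1$, $0\le\theta\le m$, and $\sum_U\theta(U)\le u$.

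Let $\mathcal T_\tau$ consist of these sets. Their lower expectations are
$$\sum_U m(U)\frac{\min_UX+\max_UX}2-\sup_{u,\theta}\frac{\tau(u)}{2u}\sum_U\theta(U)\big(\max_UX-\min_UX\big). \tag{2}$$
The second term is a Marcinkiewicz norm (see Bennett and Sharpley [1988]). Since $\sup_u\tau(u)\min(u,v)/u=\tau(v)$, the interval $I(A)$ has
$$\text{midpoint }\ \tfrac12\big(\mathrm{Bel}(A)+\mathrm{Plaus}(A)\big)\quad\text{and width }\ \tau\big(\mathrm{Plaus}(A)-\mathrm{Bel}(A)\big). \tag{3}$$
When $\tau(u)=\lambda u$, with $0<\lambda\le1$, we write $\mathcal H_\lambda$ for $\mathcal T_\tau$. Then (2) becomes the Hurwicz expectation
$$\sum_U m(U)\left(\frac{1+\lambda}2\min_UX+\frac{1-\lambda}2\max_UX\right). \tag{4}$$

Call a credal set *centered* if $(\underline P+\overline P)/2$ is additive. All members of $\mathcal S_\lambda$ and $\mathcal T_\tau$ are centered. On three or more worlds, no contamination $(1-\epsilon)\mu+\epsilon\Delta(W)$ with $\epsilon>0$ is centered.

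## 3 Interpolation and Gluing

The formulas of HP's language $\mathcal L^E$ are Boolean combinations of inequalities
$$a_1e(\gamma_1)+\cdots+a_ke(\gamma_k)\ge b.$$
The coefficients are integers, and each $\gamma_i$ is an integer combination of propositional formulas, read as indicator functions. An *$\mathcal R$-structure* consists of a member $K\in\mathcal R(W)$ and a truth assignment for each world. The symbol $e$ denotes $\underline E_K$. By R1, we may take the worlds to be truth assignments themselves.

Say that $\mathcal R$ has *interpolation* if, whenever $f\Rightarrow g$ is valid in $\mathcal R$-structures, so are $f\Rightarrow f_0$ and $f_0\Rightarrow g$ for some $f_0$ that uses only primitive propositions common to $f$ and $g$.

Say that $\mathcal R$ has *gluing* if, whenever $K_i\in\mathcal R(W_i)$ and $h_i:W_i\to V$ satisfy $h_1K_1=h_2K_2$, some member on
$$W_1\times_VW_2=\{(w_1,w_2):h_1(w_1)=h_2(w_2)\}$$
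has marginals $K_1$ and $K_2$.

As usual in logic, compactness connects the two notions.

**Proposition 3.1.** *Every representation with interpolation has gluing.*

*Proof.* See Appendix A.1. ∎

The next proposition provides the easy direction of our results. Gluing for the familiar representations is known, as discussed in the introduction.

**Proposition 3.2.** *$\mathcal R^{lp}$, $\mathcal R^{bel}$, $\mathcal S_\lambda$, and $\mathcal T_\tau$ are representations that extend probability and have gluing. The first two have interpolation, as do $\mathcal S_\lambda$ and $\mathcal H_\lambda$ for rational $\lambda$.*

*Proof.* See Appendix A.1. ∎

The following example shows how gluing can force us out of a representation.

**Example 3.3.** Consider two descriptions of a number in $\{1,2,3\}$.

- In the first, one of the three pairs $\{i,j\}$ is drawn uniformly, and the number is selected from that pair in an unknown way.
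- In the second, an event $S$ has probability $1/3$. Given $S$, nothing is known about the number. Given its complement, all that is known is that no value has probability above $1/2$.

Both descriptions are cores of 2-monotone capacities. Both say of the number alone exactly that no value has probability above $2/3$.

In any gluing, $S$ is precise, as is the event $T_{ij}$ that $\{i,j\}$ is drawn. Each $S\cap T_{ij}$ has lower probability $0$, since all the mass of $S$ may fall on the third value. These three events have total probability $1/3$, so they are not all precise. For a 2-monotone capacity, however, precise events $S$ and $T$ satisfy
$$\underline P(S\cap T)\ge P(S)+P(T)-\underline P(S\cup T)=\overline P(S\cap T).$$
Hence no gluing is 2-monotone.

## 4 Characterizing the Extensions of Probability

We can now state the main result.

**Theorem 4.1.** *Let $\mathcal R$ be a representation that extends probability and has gluing. Then one of the following holds.*

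- *(a) $\mathcal R=\mathcal R^{lp}$.*
- *(b) $\mathcal R=\mathcal R^{bel}$.*
- *(c) $\mathcal R=\mathcal S_\lambda$ for some $\lambda\in[0,1]$.*
- *(d) For some gauge $\tau$, the lower probabilities of the members of $\mathcal R$ are exactly those of the members of $\mathcal T_\tau$. If $\tau(u)=\lambda u$, then $\mathcal R=\mathcal H_\lambda$.*

*Proof.* See Appendix A.2. ∎

By Proposition 3.2, every listed parameter and gauge occurs.

The difficulty in the proof is that gluing promises only *some* joint model. We cannot ask for an independent one or a largest one, so each construction must work for every possible choice.

The proof divides according to whether precise events are always closed under intersection, a distinction familiar from work on unambiguous events [Nehring 1999]. If they are, we extract a mass function and arrive at probability, (b), or (d). If they are not, we force two disjoint imprecise events to have equal probability under every measure, and copy this constraint across the space. With a member of dimension at least two, the copies eventually generate every credal set.

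**Corollary 4.2.** *Suppose that the representation $\mathcal R$ extends probability and has a member that is not centered. The following are equivalent:*

1. *$\mathcal R$ has interpolation.*
2. *$\mathcal R$ has gluing.*
3. *$\mathcal R$ is $\mathcal R^{bel}$ or $\mathcal R^{lp}$.*

*Proof.* In cases (c) and (d) of Theorem 4.1, all members are centered. Now use Propositions 3.1 and 3.2. ∎

In particular, every representation strictly between $\mathcal R^{bel}$ and $\mathcal R^{lp}$ lacks interpolation.

The assumption that $\mathcal R$ extends probability is needed. The credal sets of possibility measures form a representation that contains each $\Delta(W)$. It has gluing, since possibility distributions $\pi_1$ and $\pi_2$ can be joined by $\min(\pi_1(w_1),\pi_2(w_2))$. Its only single measures are point masses.

## 5 Mixing and Conditioning

A representation is *closed under mixing* if $pK+(1-p)K'\in\mathcal R(W)$ whenever $K,K'\in\mathcal R(W)$ and $0\le p\le1$. Lower expectation is affine under this operation. Hence every representation axiomatized by linear inequalities, such as HP's axioms E1–E10, is closed under mixing. For these representations we get a complete list.

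**Theorem 5.1.** *The representations that have gluing and are closed under mixing are exactly $\mathcal S_0$, $\mathcal R^{bel}$, $\mathcal R^{lp}$, and $\mathcal H_\lambda$ for $0<\lambda\le1$.*

*Proof.* See Appendix A.3. ∎

A representation is *closed under conditioning* if $\{\mu(\cdot\mid A):\mu\in K\}$ is a member whenever $K$ is a member and $\underline P(A)>0$. It is known that $\mathcal R^{bel}$ fails this condition [Jaffray 1992].

**Theorem 5.2.** *Among the representations that extend probability and are closed under conditioning, exactly three have gluing: $\mathcal S_0$, $\mathcal S_1$, and $\mathcal R^{lp}$. The same three are the ones with interpolation.*

*Proof.* See Appendix A.3. ∎

Comparing the two lists gives the following.

**Corollary 5.3.** *The only representations that have interpolation and are closed under both mixing and conditioning are probability and $\mathcal R^{lp}$.*

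## 6 Conclusion

Belief functions and sets of probability measures are usually justified by very different stories, one about evidence and one about betting. We have shown that a single structural requirement leads to both. Among representations that extend probability and allow some asymmetric imprecision, they are the only ones whose logic of expectation has interpolation. Conditioning then decides between them.

Two questions remain open. We have not determined all the lower expectations that can occur in case (d) with a nonlinear gauge. We have also not classified the representations that, like possibility measures, do not extend probability.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 3.1.** Suppose that $h_1K_1=h_2K_2$. Choose disjoint finite vocabularies $\Phi,\Psi_1,\Psi_2$. Encode $V$ injectively by assignments to $\Phi$. Encode $W_i$ injectively by assignments to $\Phi\cup\Psi_i$, with the code of $w$ extending that of $h_i(w)$. The two resulting structures satisfy the same formulas over $\Phi$.

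Enumerate the integer gambles over $\Phi\cup\Psi_i$. Let $f_i^n$ be a formula, true of $K_i$, that fixes the first $n$ lower expectations to within $1/n$. Then $f_1^n\wedge f_2^n$ is satisfiable, since an interpolant for $f_1^n\Rightarrow\neg f_2^n$ would distinguish the two structures.

By compactness and R2, models of these conjunctions have a limit point in $\mathcal R$. Its marginals are $K_1$ and $K_2$, so its measures are concentrated on the copy of $W_1\times_VW_2$. Map the other assignments arbitrarily into that set and apply R1. ∎

**Proof of Proposition 3.2.** All four classes contain the single measures. The descriptions by $m$ and by $(\rho,\sigma)$ commute with images, where the image of $m$ is taken under $U\mapsto h(U)$. This gives R1.

These parameters range over compact sets, and the lower expectations depend continuously on them, which gives R2. For continuity in (2), when passing from $m$ to $m'$, replace $\theta$ by $\min(\theta,m')$ and use $\tau(u)/u\le1$.

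*Gluing.* Two measures with common image $\nu$ are glued by $\mu_1(w_1)\mu_2(w_2)/\nu(h_1(w_1))$, with $0/0=0$. The other cases reduce to this one.

- For $\mathcal R^{lp}$, take all measures on $W_1\times_VW_2$ whose marginals lie in $K_1$ and $K_2$.
- For $\mathcal S_\lambda$ with $\lambda>0$, members correspond bijectively to unordered pairs of probability measures $\rho\pm\sigma/\lambda$. Match the two pairs according to their images, and glue the matched measures.
- For $\mathcal R^{bel}$, the two mass functions have the same image. Glue them as distributions, obtaining a random pair $(U_1,U_2)$ with $h_1(U_1)=h_2(U_2)$. Take the mass function of $U_1\times_VU_2$.
- For $\mathcal T_\tau$, (3) shows that a member determines its mass function, so we get $(U_1,U_2)$ in the same way. List $U_i=\{x_i,y_i\}$ so that $h_1(x_1)=h_2(x_2)$ and $h_1(y_1)=h_2(y_2)$. Use the set $\{(x_1,x_2),(y_1,y_2)\}$.

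*Interpolation.* Call a set *semilinear* if it is defined by a Boolean combination of rational linear inequalities. By Fourier–Motzkin elimination, such sets are closed under projection.

For each representation in question, the attainable vectors of lower expectations of finitely many integer gambles form a semilinear set. For $\mathcal R^{lp}$, a vector $t$ is attainable exactly when there are measures $\mu_\gamma$ with $E_{\mu_\gamma}(\gamma)=t_\gamma$ and $E_{\mu_\gamma}(\gamma')\ge t_{\gamma'}$ for all $\gamma,\gamma'$, as in HP's small-model argument. In the other cases, lower expectation is piecewise linear in the parameters.

Suppose that $f_1\wedge f_2$ is unsatisfiable. Let $W_i$ be the assignments to the vocabulary of $f_i$, let $V$ be those to the common vocabulary, and let $h_i$ be restriction. We find a finite set $\Gamma$ of integer gambles on $V$ with this property:

> If $f_1$ and $f_2$ have models with the same lower expectations on $\Gamma$, then they have models with the same marginal on $V$.

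By gluing, the latter is impossible. Thus, the semilinear set of $\Gamma$-vectors of models of $f_1$ defines an interpolant for $f_1\Rightarrow\neg f_2$.

Except for $\mathcal R^{lp}$, take $\Gamma$ to be the indicator functions. These determine the member. For segments, this is because the intervals determine $\rho$, $|\sigma(w)|$, and $|\sigma(w)+\sigma(w')|$, and hence $\sigma$ up to sign.

For $\mathcal R^{lp}$, let
$$Q_i(t)=\{\mu\in\Delta(W_i):E_\mu(\gamma)\ge t_\gamma\text{ for each }\gamma\text{ in }f_i\}.$$
Fourier–Motzkin elimination gives a finite $\Gamma$, independent of $t$ and $i$, such that each $h_iQ_i(t)$ is defined in $\Delta(V)$ by lower bounds on the expectations of gambles in $\Gamma$.

Let a model $K$ of $f_i$ have vector $t$ on the gambles of $f_i$ and vector $s$ on $\Gamma$. Put $Q(s)=\{\nu\in\Delta(V):E_\nu(\gamma)\ge s_\gamma\text{ for }\gamma\in\Gamma\}$. Then $h_iK\subseteq Q(s)\subseteq h_iQ_i(t)$. The set $\{\mu\in Q_i(t):h_i\mu\in Q(s)\}$ lies between $K$ and $Q_i(t)$, so it satisfies $f_i$. Its marginal is $Q(s)$, which depends only on $s$. ∎

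### A.2 Proofs for Section 4

Throughout this section, $\mathcal R$ extends probability and has gluing.

The *law* of a partition $(A_1,\dots,A_k)$ under a member $K$ is $\{(\mu(A_1),\dots,\mu(A_k)):\mu\in K\}$. It is a member by R1. Suppose that a member $L$ turns into this law when some of its coordinates are added together. Gluing yields a member that maps onto $K$, in which the cells are subdivided into a partition with law $L$. We say that we *glue $L$ along* the partition.

A member that maps onto $K$ is a *refinement* of $K$. We identify events with their preimages, so refining does not change intervals. Any linear equation between probabilities that holds throughout $K$ or $L$ continues to hold after gluing. Taking $L$ to be a single measure, we can split any precise event into precise parts of prescribed probabilities.

**Lemma A.1.** *If $\Delta(\{1,2,3\})$ is a member, then $\mathcal R$ contains $\mathcal R^{bel}$.*

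*Proof.* Given the full simplex on $n\ge3$ worlds, glue $\Delta(\{1,2,3\})$ along one world and its complement, splitting that world in two. All $n+1$ cells have upper probability $1$. By convexity, their law is the full simplex. Hence every $\Delta(W)$ is a member.

Given $m$, let $\Sigma$ be the set of choice functions on the nonempty subsets of $W$. Glue $\Delta(\Sigma)$ and $\{m\}$ over a one-point space, and take the image under $(s,U)\mapsto s(U)$. Every measure in the image gives $X$ expectation at least (1). Equality holds for a measure whose first marginal is concentrated on a choice function minimizing $X$. So the image is $K_m$. ∎

Call $\mathcal R$ *Boolean* if, in every member, the intersection of two precise events is precise. The precise events then form an algebra.

#### The Boolean case

Assume that $\mathcal R$ is Boolean. We use an analogue of inner measure, whose connection with belief functions is developed by Fagin and Halpern [1991].

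Let $\iota(A)$ be the largest $s\ge0$ such that $\{(s,t-s,1-t):t\in I(A)\}$ is a member. It exists by R1 and R2, and has the following properties.

- **I1.** $\iota(A)$ depends only on $I(A)$.
- **I2.** Every precise subevent of $A$ has probability at most $\iota(A)$. After refining, some precise subevent attains this value. In particular, $\iota$ is monotone.
- **I3.** If $S$ is precise, then $\iota(A)=\iota(A\cap S)+\iota(A\setminus S)$.

I2 follows from R1 and gluing. For I3, refine so that all three values are attained. The union of the subevents on the right gives $\ge$. Cutting the subevent on the left by $S$ gives $\le$.

Say that $A$ is *spread over* a precise event $S$ if $A\subseteq S$ and $\iota(A)=\iota(S\setminus A)=0$. By I1, this depends only on $I(A)$ and $P(S)$. By I2, $A\cap T$ is then spread over every precise $T\subseteq S$. By I3, a union of events spread over disjoint precise events is spread over their union.

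**Lemma A.2.** *If $A$ is spread over $S$, then $\underline P(A)=\underline P(S\setminus A)$. Equivalently, $I(A)$ has midpoint $P(S)/2$.*

*Proof.* Let $u=P(S)$ and $s=\underline P(S\setminus A)-\underline P(A)$. The two events have equal width, so $I(S\setminus A)=I(A)+s$.

Suppose that $0<s\le1-u$. Split off a precise event $R$ of probability $s$ outside $S$. Then $I(A\cup R)=I(S\setminus A)$, so $\iota(S\setminus A)\ge s$, a contradiction. By symmetry,
$$s=0\quad\text{or}\quad |s|>1-u. \tag{5}$$

Now split $S$ into $n$ precise parts of probability $u/n$. Let $S_j$ be the union of the first $j$ parts, and let $s_j$ be the corresponding difference for $A\cap S_j$. Then $s_0=0$. Also $|s_j-s_{j-1}|\le u/n$, since each lower probability grows by between $0$ and $u/n$.

For $j<n$ we have $u/n\le1-P(S_j)$, so (5) gives $s_j=0$ by induction. Thus, $|s|\le u/n$ for every $n$. ∎

**Lemma A.3.** *Each $K\in\mathcal R(W)$ has a refinement with a partition into precise events $C_U$, indexed by the nonempty $U\subseteq W$, such that*
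$$C_U\subseteq U\qquad\text{and}\qquad\iota(C_U\setminus\{w\})=0\ \text{ for all }w\in U. \tag{6}$$

*Proof.* For each $w$, obtain a precise $N_w\subseteq W\setminus\{w\}$ that attains $\iota(W\setminus\{w\})$. By I3, $\iota((W\setminus\{w\})\setminus N_w)=0$. Let $C_U$ consist of the points that lie in $N_w$ exactly for the $w\notin U$. Then (6) holds by monotonicity, and $C_\emptyset$ is empty. ∎

Call such a partition a *decomposition*, with mass function $m(U)=P(C_U)$. If $A\subseteq W$ contains some but not all elements of $U$, then (6) shows that $A\cap C_U$ is spread over $C_U$.

**Lemma A.4.** *Suppose that some precise event of positive probability has a partition into $k$ events that are each spread over it. Then every precise event $S$ in every member has such a partition, after refining.*

*Proof.* For large $n$, restrict the given partition to a precise subevent of probability $P(S)/n$. Let $L$ be the law of these $k$ cells and their complement. Split $S$ into $n$ equally probable precise parts, and glue $L$ along each part and its complement. Take the unions of corresponding cells. ∎

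**Proposition A.5.** *If $\mathcal R$ is Boolean, then $\mathcal R=\mathcal S_0$, or case (b) or (d) of Theorem 4.1 holds.*

*Proof.* If all decompositions put all their mass on singletons, then $\mathcal R=\mathcal S_0$. Otherwise there are two cases.

*Case 1: some decomposition has $m(U)>0$ with $|U|\ge3$.* Partition $U$ into three nonempty sets and apply Lemma A.4. We get a member whose whole space has a partition into three events $A_1,A_2,A_3$, each spread over it. By Lemma A.2,
$$\underline P(A_1)=\underline P(A_2\cup A_3)\ge\underline P(A_2)+\underline P(A_3),$$
and similarly for the other indices. Adding these inequalities shows that all the lower probabilities involved are $0$. Each $A_i$ therefore has upper probability $1$, and the law is the full simplex. By Lemma A.1, $\mathcal R\supseteq\mathcal R^{bel}$.

If $I(A)=[a,b]$, then $\{(a,t-a,1-t):a\le t\le b\}$ belongs to $\mathcal R^{bel}$. Hence $\iota=\underline P$ in every member.

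Now take any member $K$, a decomposition of it, and a gamble $X$. Let $w_U$ minimize $X$ on $U$, and put $D=\bigcup_U(C_U\setminus\{w_U\})$. By (6) and I3, $\underline P(D)=\iota(D)=0$. A measure with $\mu(D)=0$ gives $X$ expectation (1). No measure gives less, since $C_U\subseteq U$. Thus, $K=K_m$.

*Case 2: all decompositions are supported on sets of size at most two, and some pair has positive mass.* By Lemma A.4, there are events spread over precise events of every probability. We show that their width depends only on that probability. Let $A$ and $A'$ be spread over $S$ and $S'$, possibly in different members, with $u=P(S)$ and $u'=P(S')$.

First, *if $u<u'$, the widths differ.* Otherwise, add to $A$ a precise event of probability $(u'-u)/2\le1-u$ lying outside $S$. By Lemma A.2, the result has the same interval as $A'$. So $\iota(A')>0$, a contradiction.

Second, *if $0\le c<\operatorname{wd}(A)$, then some event of width $c$ is spread over a precise event of probability less than $u$.* With $S_j$ as in Lemma A.2, the widths of $A\cap S_j$ pass from $0$ to $\operatorname{wd}(A)$ in steps of size at most $u/n$. Choose $T=S_j$ for which the width is within $u/n$ of $c$. As $n\to\infty$, the laws of the five-cell partition generated by $A,S,T$ have a limit point in $\mathcal R$. In that member, $S$ and $T$ are precise, $A$ keeps its interval and so is spread over $S$, and $\operatorname{wd}(A\cap T)=c$. Since $c\ne\operatorname{wd}(A)$, we have $P(T)<u$.

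If $u\le u'$ and $\operatorname{wd}(A)>\operatorname{wd}(A')$, the second claim with $c=\operatorname{wd}(A')$ contradicts the first. Hence the width is a strictly increasing function $\tau(u)$. Clearly $\tau(u)\le u$.

To check the remaining gauge condition, arrange $n$ equally probable precise parts of $S$ in a cycle. The $n$ unions of $k$ consecutive parts cover each part $k$ times, so $k\tau(u)\le n\tau(ku/n)$. With monotonicity, this shows that $\tau(u)/u$ is nonincreasing.

In a decomposition, each $A\subseteq W$ is the disjoint union of two events. One is precise, with probability $\mathrm{Bel}(A)$. The other is spread over a precise event of probability $\mathrm{Plaus}(A)-\mathrm{Bel}(A)$. Therefore (3) holds.

Every mass function $m$ on sets of size at most two occurs. Start with precise cells $C_U$ of probability $m(U)$. For each pair $U$, use Lemma A.4 to divide $C_U$ into two events spread over it, and send them to the two elements of $U$. Send the cell of a singleton to its element. The image has a decomposition with mass function $m$.

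Finally, suppose that $\tau(u)=\lambda u$. With $w_U$ as in Case 1, the event $\bigcup_{|U|=2}(C_U\setminus\{w_U\})$ has lower probability $\frac{1-\lambda}2\sum_{|U|=2}m(U)$. This is the sum of the lower probabilities of its parts, so one measure minimizes all the parts at once. The lower expectation of $X$ is thus (4), and $\mathcal R=\mathcal H_\lambda$. ∎

#### The non-Boolean case

Assume now that $\mathcal R$ is not Boolean. For a nonnegative affine function $f$ on a member, define its *relative width* by
$$r(f)=\frac{\max f-\min f}{\max f+\min f},\qquad r(0)=0.$$
Write $r(A)$ when $f(\mu)=\mu(A)$. Let $\lambda\in(0,1]$ be the supremum of $r(A)$ over all events in all members. Note that a segment belongs to $\mathcal S_q$ exactly when each coordinate has relative width at most $q$. Below, the parameter $t$ ranges over $[-1,1]$.

**Lemma A.6.** *Let $q>0$. Suppose that, for arbitrarily small $u>0$, some member has*

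- *a precise event $S$ of probability $u$ and an event $A\subseteq S$ with $r(A)\ge q$, and*
- *a partition $B,B'$ of the complement of $S$ such that $A\cup B$ is precise and $\underline P(B),\underline P(B')\ge u$.*

*Then $\mathcal S_q\subseteq\mathcal R$.*

*Proof.* Take $u\le1/4$. The law of $(A,S\setminus A,B,B')$ has the form
$$(a+dt,\ u-a-dt,\ b-dt,\ b'+dt),$$
where $0<d\le a\le u\le b,b'$ and $d/a\ge q$.

*Making one copy.* Start with the law of $A$, $S\setminus A$, and the complement of $S$. Splitting the last cell precisely gives the member
$$(a+dt,\ u-a-dt,\ b-a,\ b'-u+a,\ u).$$
Adding coordinates 1 and 3, and coordinates 2 and 4, gives the law of $(B,B',S)$, with $t$ replaced by $-t$. Glue along that partition. We obtain subevents of $B$ and $B'$ with probabilities
$$\mu(B)-(b-a)=a-dt,\qquad \mu(B')-(b'-u+a)=u-a+dt.$$
Exchanging the roles of $B$ and $B'$ gives the opposite signs. Thus, both segments
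$$L^\pm=(a+dt,\ u-a-dt,\ a\pm dt,\ u-a\mp dt,\ 1-2u)$$
are members.

*Making many copies.* Let $S'$ be any precise event of probability $u$ disjoint from $S$. Glue $L^\pm$ along $A$, $S\setminus A$, $S'$, and the remainder. This gives a subevent of $S'$ with probability $a\pm dt$, where $t$ is determined by $\mu(A)$ and the sign is ours to choose. Doing this for three disjoint events $S'$ shows that
$$(a+dt,\ a-dt,\ a+dt,\ a-dt,\ 1-4a)$$
is a member.

This segment has the form $L^+$ with $2a$ in place of $u$. Copying again gives a member with $N=\lfloor1/(2a)\rfloor$ cells of probability $a+dt$, another $N$ of probability $a-dt$, and a precise remainder smaller than $2a$.

*Passing to the limit.* Let $\rho+t\sigma$ belong to $\mathcal S_q(W)$. Then $\alpha^\pm=\rho\pm(a/d)\sigma$ are probability measures, and
$$\rho+t\sigma=\frac{a+dt}{2a}\,\alpha^++\frac{a-dt}{2a}\,\alpha^-.$$
Send the first $N$ cells to $W$ with frequencies within $1/N$ of $\alpha^+$. Send the second $N$ likewise according to $\alpha^-$, and send the remainder anywhere. As $u\to0$, we have $N\to\infty$ and $Na\to1/2$. The images converge to the given segment, and R2 applies. ∎

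**Lemma A.7.** $\mathcal S_\lambda\subseteq\mathcal R$.

*Proof.* Take precise events $S_0,T_0$ with $c=\operatorname{wd}(S_0\cap T_0)>0$. Then $0<P(T_0)<1$. Split $S_0$ into $n$ precise parts of probability $u=P(S_0)/n$. Width is subadditive on disjoint events, so for some part $S$, the event $A=S\cap T_0$ has width at least $c/n\ge cu$. Hence $r(A)\ge c/2$. For large $n$, Lemma A.6 applies with $B=T_0\setminus S$. Thus, $\mathcal S_{c/2}\subseteq\mathcal R$.

Now take any event $A_0$, in any member, with $q=r(A_0)>0$. Split the whole space into precise parts $S_i$ of probability $u=1/n$. We have
$$\sum_i\big((1-q)\overline P(A_0\cap S_i)-(1+q)\underline P(A_0\cap S_i)\big)\ge(1-q)\overline P(A_0)-(1+q)\underline P(A_0)=0.$$
Intersections of upper probability $0$ contribute nothing, and not all are of that kind. So for some part $S$, the event $A=A_0\cap S$ has $r(A)\ge q$. Write $\mu(A)=a+dt$.

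For large $n$, split the complement of $S$ into precise events $R,R',C$ of probabilities $\frac14-a$, $\frac14-u+a$, and $\frac12$. The partition $(A\cup R,\ (S\setminus A)\cup R',\ C)$ has law $(\frac14+dt,\frac14-dt,\frac12)$. Since $d\le u$, the segment
$$(\tfrac14+dt,\ \tfrac14-dt,\ \tfrac14-dt,\ \tfrac14+dt)$$
lies in $\mathcal S_{c/2}$ for large $n$. Gluing it gives $B\subseteq C$ with probability $\frac14-dt$.

Now $A\cup B$ is precise, and the hypotheses of Lemma A.6 hold for large $n$. Thus, $\mathcal S_q\subseteq\mathcal R$. Let $q$ approach $\lambda$ and use R2. ∎

**Lemma A.8.** *Let $K\in\mathcal R(W)$, and let $\kappa_w\in\Delta(V)$ for each $w\in W$. The measures $(w,v)\mapsto\mu(w)\kappa_w(v)$, for $\mu\in K$, form a member on $W\times V$.*

*Proof.* For each $w$, the segment $\{((p\,\kappa_w(v))_{v\in V},\,1-p):p\in I(\{w\})\}$ lies in $\mathcal S_\lambda$. Glue it along $\{w\}$ and its complement. After doing this for every $w$, all the probabilities are forced to be as stated. ∎

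**Lemma A.9.** *Let $K\in\mathcal R(W)$, and let $F=(f_v)_{v\in V}:K\to\Delta(V)$ be affine, with $r(f_v)\le\lambda$ for all $v$. For $0<\epsilon<1$, the set $\{(\epsilon\mu,(1-\epsilon)F(\mu)):\mu\in K\}$ is a member on the disjoint union $W\sqcup V$.*

*Proof.* For $0\le c\le1-\epsilon$, consider
$$G_c=\{(\epsilon\mu,\ cF(\mu),\ 1-\epsilon-c):\mu\in K\}.$$
By Lemma A.8 and R1, $G_0$ is a member. By R2, there is a largest $c$ for which $G_c$ is a member. Suppose that $c<1-\epsilon$. For small $\eta>0$, split off from the last cell disjoint precise events $S_v$ of probabilities $p_v=\eta(\min f_v+\max f_v)$.

We claim that each $S_v$ can be split into events with probabilities $\eta f_v(\mu)$ and $p_v-\eta f_v(\mu)$. This is clear if $f_v$ is constant. Otherwise, write
$$f_v(\mu)=\alpha+\beta\sum_w\theta(w)\mu(w),\qquad\beta>0,\quad0\le\theta\le1.$$
By Lemma A.8, we can refine to get an event $B$, inside the $W$ part, with probability $\epsilon\sum_w\theta(w)\mu(w)$. The partition into $B$, $S_v$, and the remainder has a segment as its law, and $f_v$ is an affine function on that segment.

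Replace the coordinate $p_v$ by the two desired coordinates. Both have range $\eta[\min f_v,\max f_v]$, so the new segment lies in $\mathcal S_\lambda$. Gluing it along the partition proves the claim.

Merge the first part of each $S_v$ with the cell $v$, and merge what remains of the last cell. Since $\sum_vf_v=1$, the law is $G_{c+\eta}$, a contradiction. ∎

The next lemma is a form of the Riesz decomposition property, which characterizes Choquet simplices (see Alfsen [1971]). When one member maps affinely onto another, we regard functions on the second as functions on the first.

**Lemma A.10.** *Let $f_1,f_2,g_1,g_2$ be nonnegative affine functions on a member $K$, with $f_1+f_2=g_1+g_2$. Assume either that $\lambda=1$, or that this sum is $1$ and all four functions have relative width at most $\lambda$. Then some member $K'$ maps affinely onto $K$ and carries nonnegative affine functions $h_{ij}$ such that*
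$$h_{i1}+h_{i2}=f_i,\qquad h_{1j}+h_{2j}=g_j,\qquad r(h_{ij})\le\lambda.$$

*Proof.* After scaling, the common sum $s$ is at most $1$. Apply Lemma A.9 with $\epsilon=1/2$ to $(f_1,f_2,1-s)$ and to $(g_1,g_2,1-s)$. The two members agree once the first two new coordinates are merged. Glue them to get $K'$ on $W\sqcup\{1,2\}^2\sqcup\{*\}$. Twice the restriction to $W$ maps $K'$ onto $K$. Let $h_{ij}$ be twice the probability of $(i,j)$. ∎

**Proposition A.11.** *If $\mathcal R$ is not Boolean, then $\mathcal R=\mathcal S_\lambda$ or $\mathcal R=\mathcal R^{lp}$.*

*Proof.* If every member has dimension at most one, then $\mathcal R=\mathcal S_\lambda$ by Lemma A.7. So let $K$ be a member of dimension at least two.

*Step 1: $\lambda=1$.* Suppose that $\lambda<1$. On the affine functions on $K$ modulo constants, use the norm $\|f\|=\max f-\min f$. Let $f$ be an extreme point of the ball of radius $\lambda$. Let $g$ have norm $\lambda$ and not be proportional to $f$. Then
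$$\|f+g\|+\|f-g\|>2\lambda. \tag{7}$$
Indeed, $\ge$ is the triangle inequality. Equality would express $f$ as a proper convex combination of the two distinct points $\lambda(f\pm g)/\|f\pm g\|$.

Add constants so that $f$ and $g$ have range $[\frac{1-\lambda}2,\frac{1+\lambda}2]$. Apply Lemma A.10 to $(f,1-f)$ and $(g,1-g)$. The condition $r(h_{ij})\le\lambda$ says that $(1-\lambda)\|h_{ij}\|\le2\lambda\min h_{ij}$. Moreover,
$$\sum_{i,j}\min h_{ij}\le\min f+\min(1-f)=1-\lambda.$$
Hence $\sum_{i,j}\|h_{ij}\|\le2\lambda$. This contradicts (7), because $f+g-1=h_{11}-h_{22}$ and $f-g=h_{12}-h_{21}$.

*Step 2: inserting a function.* Suppose that affine functions on a member satisfy $a_1,a_2\le b_1,b_2$. Apply Lemma A.10 to
$$(b_1-a_1)+(b_2-a_2)=(b_1-a_2)+(b_2-a_1).$$
The function
$$h=b_1-h_{11}=b_2-h_{22}=a_1+h_{12}=a_2+h_{21}$$
satisfies $a_1,a_2\le h\le b_1,b_2$ on the new member. By repetition, the same can be done with any finite number of upper bounds.

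*Step 3: obtaining a simplex.* By Straszewicz's theorem, a compact convex set in Euclidean space is the closed convex hull of its exposed points [Rockafellar 1970, §18]. So $K$ has three distinct exposed points $\mu_1,\mu_2,\mu_3$.

Take affine functions $\ell_i\ge0$ on $K$ that vanish only at $\mu_i$, and put $f_i=1-M\ell_i$. For large $M$, the sets $\{f_i>0\}$ are pairwise disjoint. Step 2 then gives, successively,
$$0,\ f_1\ \le\ h_1\ \le\ 1,\ 1-f_2,\ 1-f_3$$
and
$$0,\ f_2\ \le\ h_2\ \le\ 1-h_1,\ 1-h_1-f_3.$$
The second application is justified because $f_2+f_3\le\max(0,f_2,f_3)\le1-h_1$.

Put $h_3=1-h_1-h_2$. Then $h_i\ge\max(0,f_i)$ for each $i$. So $(h_1,h_2,h_3)$ maps a member affinely into $\Delta(\{1,2,3\})$ and attains all three vertices. By Lemma A.9 with $\epsilon\to0$, together with R1 and R2, this simplex is a member.

By Lemma A.1, every $\Delta(W)$ is a member. Applying Lemma A.8 to $\Delta(W)$ and marginalizing to $V$ gives the convex hull of any finitely many measures $\kappa_w$. These polytopes are dense among credal sets, so $\mathcal R=\mathcal R^{lp}$. ∎

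Theorem 4.1 follows from Propositions A.5 and A.11.

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** The listed representations have gluing. They are closed under mixing, since (1) and (4) are linear in $m$.

Conversely, R1 gives all point masses, so closure under mixing implies that $\mathcal R$ extends probability. For $\lambda>0$, $\mathcal S_\lambda$ is not closed under mixing, since two nonparallel segments mix to a parallelogram. It remains to show that the gauge in Case 2 of Proposition A.5 is linear.

Take an event spread over the whole space. Its interval has midpoint $1/2$ and width $\lambda=\tau(1)$. Place two copies of its two-cell law on disjoint sets, and mix them with weights $u$ and $1-u$. The union of the two copies of the event has the original interval, so it is spread over the whole space. Its part in the first copy is therefore spread over a precise event of probability $u$. That part has width $\lambda u$. Hence $\tau(u)=\lambda u$. ∎

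**Proof of Theorem 5.2.** Conditioning takes points to points, segments to segments, and credal sets to credal sets. By Propositions 3.1 and 3.2, it remains only to exclude the other representations with gluing.

For $0<\lambda<1$, take the member of $\mathcal S_\lambda$ with endpoints
$$\big(\epsilon(1\pm\lambda),\ \tfrac12(1\mp\lambda),\ (\tfrac12-\epsilon)(1\pm\lambda)\big),$$
and condition on the first two worlds. As $\epsilon\to0$, the ratio of upper to lower probability for the first world tends to $\big(\frac{1+\lambda}{1-\lambda}\big)^2$. In $\mathcal S_\lambda$, that ratio is at most $\frac{1+\lambda}{1-\lambda}$. So $\mathcal S_\lambda$ is not closed under conditioning.

By Proposition A.11, the remaining possibility is that $\mathcal R$ is Boolean and differs from $\mathcal S_0$. By Lemma A.4, some event $A$ is spread over a precise event of probability $1/2$. Such an event is not precise. Split the other half of the space into precise events $R_1,R_2$ of probability $1/4$, and condition on $A\cup R_1\cup R_2$. We get a member
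$$\{(p,p,1-2p):p_0\le p\le p_1\},\qquad p_0<p_1,$$
on $\{1,2,3\}$. In it, $\operatorname{wd}(\{1,2\})=\operatorname{wd}(\{1\})+\operatorname{wd}(\{2\})$.

Decompose this member, writing $m_{12}$ for $m(\{1,2\})$, and so on. Widths are given by (3), taking $\tau(u)=u$ in the case of belief functions. Thus,
$$\tau(m_{13}+m_{23}+m_{123})=\tau(m_{12}+m_{13}+m_{123})+\tau(m_{12}+m_{23}+m_{123}).$$
A gauge is subadditive, so the left side is at most $\tau(m_{13}+m_{123})+\tau(m_{23})$. Strict monotonicity forces $m_{12}=m_{123}=0$.

For $i=1,2$, put $S_i=C_{\{i\}}\cup C_{\{i,3\}}$. These are disjoint precise events, and $S_i$ contains $\{i\}$ up to an event of probability $0$. The event $(S_1\cap\{1\})\cup(S_2\setminus\{2\})$ has probability $p+P(S_2)-p$, so it is precise. Its intersection with $S_1$ has probability $p$, which varies. This contradicts the assumption that $\mathcal R$ is Boolean. ∎
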